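# The Exact Convergence Exponent of Federated Learning over Noisy Uplinks and Downlinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a federated learning (FL) algorithm can converge when its uplinks and downlinks are Gaussian channels of fixed power and its clients are scheduled at random. There is no error floor. The error at the server can decay exponentially, and we find the optimal exponent over all interactive algorithms. For weighted least-squares regression, it is an explicit piecewise linear function of the link capacities, with coefficients set by the model dimension and the local sample sizes. For general strongly convex problems, we find it for every order of smoothness. The formulas show exactly how far a strong uplink can compensate for a weak downlink, and they do not involve the condition number. The optimal exponent is approached by an algorithm in which the server sends shrinking boxes and the clients return polynomial models of their objectives on these boxes. The matching converse holds almost surely and, for least squares, for almost every dataset.

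## I. Introduction

In federated learning (FL), a server and a set of clients fit a common model to data that remain at the clients [1]. On a wireless network, transmissions in both directions are noisy, transmit power is limited, and only some clients are active in each round. A designer therefore needs to know what accuracy is possible after $n$ rounds, and how it depends on the uplink, the downlink and the schedule.

Most answers concern particular algorithms. The alternating direction method of multipliers (ADMM) has long been studied over noisy links [2]. Federated averaging keeps its $O(1/n)$ rate if the effective noise power in both directions decays as $1/n^2$ [3]. Lari, Arablouei, Gogineni and Werner [4] consider weighted least-squares (WLS) regression with constant noise in both directions and random scheduling. They propose a dual-free ADMM and seek its error as a function of the two noise variances and the number of scheduled clients. We ask the same question about the best possible algorithm.

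Known limits address other aspects of this question. The slowdown of stochastic convex optimization over a Gaussian uplink is studied in [5]. For error-free links, [6]–[8] bound the total number of bits, with constant or logarithmic gaps in the best cases. Shrinking quantizers preserve linear convergence [6], [9]. Sharp contraction factors are known for classes of quantized gradient methods with one client and a perfect downlink [10]. Other methods compress Hessians [11], [12] or compress in both directions [13], [14]. To our knowledge, the optimal rate as a function of both link capacities was not known, even for least squares.

Let $L$ be the model dimension. Let $U_k$ and $D_k$ be the uplink and downlink capacities of client $k$, multiplied by its probability of being scheduled. We find the threshold $E^\star=\min_k E_k$ such that error $e^{-nE}$ is achievable at the server for $E<E^\star$ and impossible for $E>E^\star$. The contributions are as follows.

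- **Least squares (Theorem 1).** Suppose that $L\ge3$ and that client $k$ has at least three samples. If its objective has $N_k$ free parameters, then
$$E_k=\min\Big\{U_k,\ \frac{L}{N_k}U_k+\Big(1-\frac{L}{N_k}\Big)D_k\Big\}.$$
The remaining cases obey different formulas, which we also determine.
- **General objectives (Theorem 2).** If the gradients have smoothness $s\in[1,\infty]$, then $E_k$ is the largest $E\le sD_k$ with
$$\sum_{j\ge0}\binom{L+j}{j+1}(E-jD_k)_+\le LU_k .$$
- **Accuracy at the clients (Corollary 1).** If every client must learn the model, the threshold is $\min_k\min\{U_k,D_k\}$.

The main difficulty is the converse. Through interaction, the server can confine the solution to a set of any shape, and an unusual shape might make the client's objective cheap to describe. We control all shapes at once through an inequality between entropy and the determinants of gradient interpolation problems.

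Several tools are borrowed. Treating the two directions separately through a product structure comes from asymmetric communication complexity [15]. Estimating a multiple integral of a determinant from both sides follows the method of Christ and Gressman for averaging operators; see [16], which also proves related nonconcentration inequalities. Our channel code adapts layered rewind-if-error coding [17], [18].

Section II gives the model and Section III the algorithm. Section IV states and proves the results, with three lemmas deferred to the appendices. Section V evaluates the formulas, and Section VI concludes.

## II. Federated Learning over Power-Limited Noisy Links

### A. Local Objectives

There are $K\ge2$ clients and a server that holds no data. Client $k$ holds a convex differentiable function $J_k$ on $\mathbb R^L$. The goal is to find the minimizer $w^\star$ of $J=\sum_kJ_k$. Our algorithm uses the following assumption.

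**A1:** The function $J$ is $\mu$-strongly convex, each $\nabla J_k$ is $\Lambda$-Lipschitz, and $\|\nabla J_k(0)\|\le\Lambda$. The constants are known and satisfy $0<\mu<K\Lambda$.

In *WLS regression*, $J_k(w)=\|y_k-X_kw\|_{W_k}^2$. The weight matrix $W_k\succ0$ is fixed, and the $d_k\times L$ matrix $X_k$ has full rank $r_k=\min\{d_k,L\}$. Thus
$$\nabla J_k(w)=H_kw-b_k,\qquad H_k=2X_k^{\top}W_kX_k,\quad b_k=2X_k^{\top}W_ky_k .$$
The converse for WLS assumes that no single client is needed to make the problem well posed.

**A2:** $\sum_{j\ne k}r_j\ge L$ for every $k$.

A general problem is *$s$-smooth*, for $1\le s<\infty$, if for each $k$ there is a polynomial $\bar q$ with
$$\|\nabla J_k(w)-\nabla\bar q(w)\|=o(\|w-w^\star\|^s)\quad\text{as }w\to w^\star. \tag{1}$$
It is $\infty$-smooth if this holds for every $s$, as in regularized logistic regression.

The case $s=1$ asks only that the gradients be differentiable at $w^\star$. Every problem satisfying A1 becomes $1$-smooth after $b^\top w$ is subtracted from one objective, for almost every $b$. This follows from Rademacher's theorem, because $\nabla J$ maps null sets to null sets.

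### B. Link Noise and Random Scheduling

In round $n$, a set $\mathcal S_n$ of clients is scheduled. These sets are independent and identically distributed (IID) and independent of the data, with $p_k=\Pr(k\in\mathcal S_n)>0$. Uniform selection of $\mathcal C$ clients gives $p_k=\mathcal C/K$.

The server sends a vector in $\mathbb R^L$ to each scheduled client, possibly a different one to each. Each of these clients replies with a vector in $\mathbb R^L$. The downlink adds noise $\zeta_{k,n}\sim\mathcal N(0,\sigma_{\zeta_k}^2I)$, and the uplink adds noise $\eta_{k,n}\sim\mathcal N(0,\sigma_{\eta_k}^2I)$. All noise vectors are independent and all variances are positive.

An *algorithm* is any collection of measurable rules by which the nodes compute their transmissions and estimates. A node may use its own data, everything it has received, the schedule so far, and a common random seed. The only restriction is on power: on every link and in every realization, the first $t$ vectors have total energy at most $tLP$, for every $t$. We define
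$$U_k=\frac{p_k}{2}\ln\Big(1+\frac{P}{\sigma_{\eta_k}^2}\Big),\qquad D_k=\frac{p_k}{2}\ln\Big(1+\frac{P}{\sigma_{\zeta_k}^2}\Big).$$

Let $w_n$ be the server's estimate after round $n$, and let $w_{k,n}$ be that of client $k$. An algorithm *attains* $E$ if, almost surely, $\|w_n-w^\star\|\le e^{-nE}$ for all large $n$. It *misses* $E$ if, almost surely, $\|w_n-w^\star\|>e^{-nE}$ for all large $n$.

### C. Noise Accumulation in Dual-Free ADMM

The RERCE-Fed algorithm of [4], with penalty $\rho$, can be written as
$$H_k(w_{k,n+1}-w_{k,n})=\rho\,(2w_n-w_{n-1}+\zeta_{k,n}-w_{k,n+1}),\quad k\in\mathcal S_n,$$
$$\mathcal C\,w_{n+1}=\sum_{k\in\mathcal S_n}(w_{k,n+1}+\eta_{k,n}),$$
with unscheduled clients left unchanged. Put $V_n=\sum_kH_kw_{k,n}+\rho\,\mathcal C(w_n-w_{n-1})$. Summing the first equation over $\mathcal S_n$ gives
$$V_{n+1}-V_n=\rho\sum_{k\in\mathcal S_n}(\zeta_{k,n}+\eta_{k,n}).$$
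Hence $V_n$ is a random walk, and the mean-square error of this recursion is unbounded. The finite steady-state error asserted in [4] therefore cannot hold. We use the setting of [4] but none of its analysis.

## III. Federated Learning by Successive Localization

The server tells each client a box that contains the solution, and the client describes its objective on that box only. A faster downlink gives smaller boxes and hence shorter descriptions.

### A. Primal–Dual Coordinates

For each client, we split a pair $(w,g)\in\mathbb R^{2L}$ isometrically into two vectors $x,z\in\mathbb R^L$. The split is chosen so that the relation $g=\nabla J_k(w)$ reads $z=\Psi_k(x)$. Let $x_k^\star$ be the $x$-part of $(w^\star,\nabla J_k(w^\star))$.

For general objectives, take $x=w$, $z=g$ and $\Psi_k=\nabla J_k$.

For WLS, drop the index $k$ and order the coordinates so that the leading $r\times r$ block $H_{11}$ of $H$ is invertible. Split $w$, $g$ and $b$ into blocks of sizes $r$ and $L-r$, and put
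$$B=H_{11}^{-1},\qquad M=H_{21}B,\qquad c=Bb^{(1)}.$$
Since $b$ lies in the range of $H$, the relation $g=Hw-b$ is equivalent to
$$w^{(1)}=Bg^{(1)}-M^\top w^{(2)}+c,\qquad g^{(2)}=Mg^{(1)}.$$
Take $x=(u,v)=(g^{(1)},-w^{(2)})$ and $z=(w^{(1)},g^{(2)})$. Then $\Psi=\nabla q$, where
$$q(u,v)=\tfrac12u^\top Bu+v^\top Mu+c^\top u. \tag{2}$$
The polynomials (2), with arbitrary symmetric $B$ and arbitrary $M$ and $c$, form a linear space $\mathcal V_k$ of dimension
$$N_k=r_k(2L-r_k+3)/2 .$$

### B. The Algorithm over Error-Free Links

Fix a target $E>0$, a large integer $\ell$, and refinement rates $\beta_{k,j}\in(0,E]$ for $1\le j\le L$. For WLS, the $u$-coordinates share a rate $\beta_u$ and the $v$-coordinates share a rate $\beta_v\le\beta_u$. For general objectives, all coordinates share a rate $\beta$. In that case $\mathcal V_k$ is the space of polynomials of degree at most $m+1$, where $m=\lfloor E/\beta\rfloor$. Polynomials in $\mathcal V_k$ are taken modulo constants, and all rates may depend on $k$.

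Stage $i$ uses the tolerance $\epsilon_i=e^{-\ell Ei}$ and boxes $\mathcal B_{k,i}$ with half-sides
$$h_{k,i,j}=2C_0\,e^{2\ell E}e^{-\ell\beta_{k,j}i},$$
where $C_0$ is given by Lemma 2. A polynomial $q$ is *valid* for client $k$ at stage $i$ if $\|\Psi_k-\nabla q\|\le\epsilon_i$ on $\mathcal B_{k,i}$. Valid polynomials with rational coefficients always exist, by polynomial approximation in $C^1$.

On $\mathcal V_k$, define the norm
$$\|q\|_i=\epsilon_i^{-1}\sup_{\mathcal B_{k,i}}\|\nabla q\|.$$
Let $\mathcal N_{k,i}\subset\mathcal V_k$ be a smallest $\tfrac12$-net of $\{q:\|q\|_{i-1}\le2\}$ in the norm $\|\cdot\|_i$. It depends only on the boxes, so both ends of the link know it.

**Algorithm 1: Successive localization.**

*Initialization.* Each client announces its ordering of the coordinates. Set $\hat x_{k,-1}=0$ and center $\mathcal B_{k,0}$ at the origin.

*For stages $i=0,1,\dots$:*

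1. *Downlink.* The server rounds coordinate $j$ of $\hat x_{k,i-1}$ to the nearest multiple of $h_{k,i+1,j}$. It sends the result to client $k$ as the center of $\mathcal B_{k,i+1}$.
2. *Uplink, at the same time.* Client $k$ sends a valid polynomial $q_{k,i}$. If $i\ge1$, $q_{k,i-1}\in\mathcal V_k$, and $q_{k,i-1}+\mathcal N_{k,i}$ has a valid element, the client sends that element's index. Otherwise it spells out a valid rational polynomial, chosen in $\mathcal V_k$ if possible.
3. *Aggregation.* The server finds $\hat w_i$ and $g_1,\dots,g_K$ with $\sum_kg_k=0$ such that the coordinates $(\hat x_{k,i},\hat z_{k,i})$ of $(\hat w_i,g_k)$ satisfy
$$\hat x_{k,i}\in\mathcal B_{k,i},\qquad\|\hat z_{k,i}-\nabla q_{k,i}(\hat x_{k,i})\|\le\epsilon_i\quad\text{for all }k.$$

### C. Coding against Link Noise

A *step protocol* is a deterministic protocol over error-free links. In each step, one symbol travels in each direction between the server and each client. Each symbol is a function of the sender's data and the symbols it received in earlier steps.

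**Lemma 1.** *Let $0<R_k<LU_k$, $0<R_k'<LD_k$ and $\gamma>0$. The following holds for all sufficiently large $\ell$. Consider any step protocol whose uplink and downlink alphabets have sizes at most $e^{\ell R_k}$ and $e^{\ell R_k'}$. It can be simulated over the links of Section II-B so that, almost surely, for all large $n$, every node reports at round $n$ a correct record of at least $(1-\gamma)n/\ell$ steps.*

*Proof:* See Appendix A.

## IV. Performance Analysis

### A. Main Results

**Theorem 1 (WLS regression).** *Let $E^\star=\min_kE_k$, where*
$$E_k=\begin{cases}\min\Big\{U_k,\ \dfrac{LU_k+(N_k-L)D_k}{N_k}\Big\},& r_k\ge3,\\[2ex] \min\Big\{U_k,\ \dfrac{U_k+D_k}{2},\ \dfrac{L(2U_k+3D_k)}{4L+2}\Big\},& r_k=2,\\[2ex] \min\Big\{U_k,\ \dfrac{L(U_k+D_k)}{L+1}\Big\},& r_k=1.\end{cases} \tag{3}$$

*(i) For every $E<E^\star$, one algorithm attains $E$ on every dataset satisfying A1.*

*(ii) Under A2, every algorithm misses every $E>E^\star$ on Lebesgue-almost every dataset $(X_k,y_k)_{k\le K}$.*

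For general objectives, define
$$\Phi(E,D)=\sum_{j\ge0}\binom{L+j}{j+1}(E-jD)_+ .$$
The binomial coefficient counts the monomials of degree $j+1$ in $L$ variables.

**Theorem 2 (general objectives).** *Fix $s\in[1,\infty]$. Let $E_k$ be the largest $E\le sD_k$ with $\Phi(E,D_k)\le LU_k$, and let $E^\star=\min_kE_k$.*

*(i) For every $E<E^\star$, one algorithm attains $E$ on every $s$-smooth problem satisfying A1.*

*(ii) There is a probability distribution on such problems under which every algorithm misses every $E>E^\star$.*

**Corollary 1.** *If the error is measured by $\max_k\|w_{k,n}-w^\star\|$, both theorems hold with $E^\star=\min_k\min\{U_k,D_k\}$.*

*Remark 1:* In all cases, $E_k=U_k$ once $D_k\ge U_k$. A downlink that is no noisier than the uplink is thus as good as a perfect one. The three cases in (3) reflect different strategies. For $r_k\ge3$, it is optimal to refine all coordinates equally. For $r_k\le2$, it is optimal to spend the downlink first on the dual coordinates $u$.

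### B. Achievability

**Lemma 2.** *Under A1, there is $C_0=C_0(K,\mu,\Lambda)$ such that Algorithm 1 is well defined and, for all $k$ and $i\ge0$,*
$$x_k^\star\in\mathcal B_{k,i},\qquad\|\hat w_i-w^\star\|\le C_0\epsilon_i,\qquad\|\hat x_{k,i}-x_k^\star\|\le C_0\epsilon_i .$$

*Proof:* A1 bounds $\|x_k^\star\|$. For large $C_0$, the last inequality therefore holds for $i=-1$, and $x_k^\star\in\mathcal B_{k,0}$.

Suppose that $x_k^\star\in\mathcal B_{k,i}$ for all $k$. Then $w^\star$ and $g_k=\nabla J_k(w^\star)$ are feasible in the aggregation step. In any feasible solution, $(\hat w_i,g_k)$ is within $2\epsilon_i$ of the graph of $\nabla J_k$. Hence
$$\|g_k-\nabla J_k(\hat w_i)\|\le2(1+\Lambda)\epsilon_i .$$
Summing over $k$ and using strong convexity gives $\|\hat w_i-w^\star\|\le2K(1+\Lambda)\epsilon_i/\mu$. These two inequalities also bound $\|g_k-\nabla J_k(w^\star)\|$, which proves both error bounds at stage $i$.

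Finally, $C_0\epsilon_{i-1}\le h_{k,i+1,j}/2$, and rounding adds at most $h_{k,i+1,j}/2$. Thus $x_k^\star\in\mathcal B_{k,i+1}$. ∎

Define the uplink cost $F_k$ of client $k$ by $F_k=\Phi(E,\beta)$ for general objectives, and by
$$F_k=LE+\frac{r(r+1)}2(E-\beta_u)+(r-1)(L-r)(E-\beta_v) \tag{4}$$
for WLS, where $r=r_k$.

**Lemma 3.** *For general objectives, assume $E\le s\beta$. Given the previous center, each downlink message has at most $5^L\exp(\ell\sum_j\beta_{k,j})$ possible values. For all large $i$, client $k$ sends an index, and $|\mathcal N_{k,i}|\le Ce^{\ell F_k}$. The constant $C$ depends on neither $\ell$ nor the data.*

*Proof:* Consecutive boxes both contain $x_k^\star$, so their centers differ by at most $2h_{k,i,j}$ in coordinate $j$. This gives the downlink bound. From now on we drop $k$.

There is $\bar q\in\mathcal V$ with $\|\Psi-\nabla\bar q\|\le\epsilon_i/2$ on $\mathcal B_i$ for all large $i$. For WLS it is given by (2). For general objectives, truncate the expansion about $w^\star$ of the polynomial in (1) at degree $m+1$. With $h$ the half-side of $\mathcal B_i$, the error is $O(h^{m+1})+o(h^s)$. This is $o(\epsilon_i)$, because $(m+1)\beta>E$ and $s\beta\ge E$. When $s=\infty$, use any finite order at least $E/\beta$.

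It follows that, for large $i$, we have $q_{i-1}\in\mathcal V$ and $\|\bar q-q_{i-1}\|_{i-1}\le3/2$. Some element of $q_{i-1}+\mathcal N_i$ is then within $1/2$ of $\bar q$ in $\|\cdot\|_i$, and this element is valid.

To bound the net, rescale $\mathcal B_i$ to the unit cube and use the equivalence of norms on polynomials. Since $x^\star\in\mathcal B_i$,
$$\|q\|_i\asymp\epsilon_i^{-1}\max_\alpha\ \|\partial^\alpha\nabla q(x^\star)\|\prod_jh_{i,j}^{\alpha_j}, \tag{5}$$
with constants depending only on $L$ and the degree.

For general objectives, (5) is equivalent to a weighted maximum norm in the Taylor coefficients of $q$ at $x^\star$. From stage $i-1$ to stage $i$, the weight of a coefficient of degree $j+1$ grows by the factor $e^{\ell(E-j\beta)}\ge1$. A coordinate grid therefore gives $|\mathcal N_i|\le Ce^{\ell\Phi(E,\beta)}$.

For WLS, let $h_u\le h_v$ be the two half-sides. Then (5) becomes
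$$\|q\|_i\asymp\epsilon_i^{-1}\max\{\|\nabla q(x^\star)\|,\ h_u\|B\|,\ h_v\|M\|\}.$$
Suppose that $u^\star\ne0$. The vector $\nabla q(x^\star)$ contains $Mu^\star$. Once $h_v\le\|u^\star\|$, we may therefore replace $M$ by its restriction $M'$ to the orthogonal complement of $u^\star$. The triple $(\nabla q(x^\star),B,M')$ is a system of linear coordinates on $\mathcal V$. Its parts have dimensions $L$, $r(r+1)/2$ and $(r-1)(L-r)$, so a coordinate grid gives the cost (4).

If $u^\star=0$, then $\nabla q(x^\star)$ has only $r$ free coordinates, and we use all of $M$. This lowers $L-r$ of the terms $E$ in (4) to $E-\beta_v$, so the bound still holds. ∎

*Proof of part (i) of Theorems 1 and 2:* Let $0<E<E^\star$. For each client, we first choose rates with
$$\sum_j\beta_{k,j}<LD_k,\qquad F_k<LU_k. \tag{6}$$
By continuity, $E<E_k$ remains true when $D_k$ is replaced by a slightly smaller $D'>0$.

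- For general objectives, take $\beta=\min\{E,D'\}$. Then $E\le s\beta$ and $F_k=\Phi(E,D')<LU_k$.
- For $r\ge3$, take $\beta_u=\beta_v=\min\{E,D'\}$. Then $F_k=LE+(N_k-L)(E-D')_+<LU_k$.
- For $r\le2$, take $\beta_u=\min\{E,LD'/r\}$ and, if $r<L$, take $\beta_v=\min\{E,(LD'-r\beta_u)/(L-r)\}$. For $r=1$, the cost is $LE$ or $(L+1)E-LD'$. For $r=2$, it is $LE$, $2LE-LD'$ or $(2L+1)E-\tfrac32LD'$. Each of these is below $LU_k$ by (3). If $\beta_v=0$, increase it slightly.

Choose $R_k$ and $R_k'$ strictly between the two sides of the corresponding inequalities in (6), and take $\ell$ large. Run Algorithm 1 as a step protocol. A message that does not fit in one symbol is spelled out over several steps, and a node that is waiting sends an idle symbol.

By Lemma 3, all but finitely many messages fit in one symbol. The messages of stage $i$ depend only on earlier stages. Hence stage $i$ ends by step $i+O(1)$.

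Simulate this protocol by Lemma 1, and let the server output the latest $\hat w_i$ in its reported record. Lemma 2 gives $\|w_n-w^\star\|=O(e^{-(1-\gamma)En})$ almost surely. Since $E<E^\star$ and $\gamma>0$ are arbitrary, part (i) follows. ∎

### C. A General Converse

Fix a client $k$, and write $U=U_k$ and $D=D_k$. Let its data $a$ and the data $a'$ of all other clients be independent random variables, with laws $\mathsf P$ and $\mathsf P'$.

Let $T$ consist of the common seed, the schedule, the noise on all other links, and the signals received on the two links of client $k$, up to round $n$. Everything computed by client $k$ is a function of $(a,T)$. Everything computed by the other nodes is a function of $(a',T)$. Below, $C$ and $c$ denote positive constants that do not depend on $n$, $a$, $a'$ or $T$.

**Lemma 4.** *For every $\gamma>0$, there are measures $\nu$ and $\nu'$, depending on $T$ and of mass at most one, such that*
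$$\nu\le e^{n(LU+\gamma)}\mathsf P,\qquad\nu'\le e^{n(LD+\gamma)}\mathsf P',$$
*and such that every event $\mathcal G$ determined by $(a,a',T)$, with sections $\mathcal G_T$, satisfies*
$$\Pr(\mathcal G)\le\mathbb E\big[(\nu\times\nu')(\mathcal G_T)\big]+Ce^{-cn}.$$

*Proof:* See Appendix B.

All the random problems that we use have the following two properties.

- **H1:** The total gradient of the other clients is $Gw-b$, where $G\succ0$ is fixed and $b=b(a')$ has a bounded density.
- **H2:** The coordinates $(x,z)$ of client $k$ do not depend on $a$, and its map $\Psi_k=\Psi_a$ is Lipschitz uniformly in $a$.

Optimality means $b=\nabla J_k(w^\star)+Gw^\star$. For fixed $a$, the vector $b$ is therefore a Lipschitz function of $x^\star=x_k^\star$, with a uniform constant.

Let $\epsilon=e^{-nE}$, and let $\hat w$ be the estimate of any node other than client $k$. Fix a compact set $\mathcal X$. Call $(a,a',T)$ a *success* if $\|\hat w-w^\star\|\le\epsilon$ and $x^\star\in\mathcal X$. For fixed $T$, let $S(a)$ be the $\nu'$-measure of the successful $a'$. We will show that, for some $\kappa\ge1$,
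$$\int S(a)^\kappa\,\nu(da)\le Ce^{-cn}. \tag{7}$$
By Jensen's inequality and Lemma 4, the success probabilities are then summable. The Borel–Cantelli lemma shows that $E$ is missed on the event $\{x^\star\in\mathcal X\}$.

Let $(\hat x,\hat z)$ be the coordinates of $(\hat w,\,b-G\hat w)$. Put $\xi=\hat x+\epsilon\omega$, where $\omega$ is an independent uniform point of the unit ball. For fixed $T$, the pair $(\xi,\hat z)$ does not depend on $a$. On success,
$$\|\xi-x^\star\|\le C\epsilon,\qquad\|\Psi_a(\xi)-\hat z\|\le C\epsilon. \tag{8}$$
Moreover, for fixed $a$ and $T$,
$$\text{under }\nu'\text{ restricted to success, }\xi\text{ has density at most }Ce^{n(LD+\gamma)}. \tag{9}$$
Indeed, this density at $x$ is a constant times $\epsilon^{-L}\nu'(\text{success},\ \|\hat x-x\|\le\epsilon)$. That event forces $\|x^\star-x\|\le C\epsilon$, and so confines $b$ to a ball of radius $C\epsilon$.

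By (8), each successful $a'$ gives an accurate value of $\Psi_a$ at one point. By (9), these points cannot be concentrated. The next lemma measures how much several such values reveal about a polynomial.

Let $\mathcal A$ be a finite set of multi-indices of degree at least two. We say that $\mathcal A$ has *load at most $\tau$* if there are probability vectors $\pi_\alpha$, supported on $\{j:\alpha_j>0\}$, such that every coordinate of $\sum_{\alpha\in\mathcal A}(\alpha-\pi_\alpha)$ is at most $\tau$.

**Lemma 5.** *Let $\mathcal A=\{\alpha^1,\dots,\alpha^Q\}$ have load at most $\tau$, and let $\gamma>0$. Let $\xi_1,\dots,\xi_Q$ be IID points of $[-R,R]^L$ with density at most $\Gamma$. Then there are indices $j_1,\dots,j_Q$ such that*
$$\mathbb E\ln\Big|\det\big[(\partial_{j_t}x^{\alpha^{t'}})(\xi_t)\big]_{t,t'=1}^Q\Big|\ge-(1+\gamma)\tau\ln\Gamma-C(\mathcal A,\tau,\gamma,R).$$

*Proof:* See Appendix C.

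**Proposition 1.** *Assume H1 and H2. Let $\mathcal O$ be an open set that contains $x^\star$ almost surely. Suppose that $\Psi_a=\nabla q$ on $\mathcal O$, where $q=q(a)$ has bounded support and a bounded density in a finite-dimensional space $\mathcal V$ of polynomials modulo constants. Let $\mathcal A$ have $Q\ge0$ elements and load at most $\tau$. Suppose that, for every $x_0\in\mathcal O$:*

*(a) the map $q\mapsto\nabla q(x_0)$ takes $\mathcal V$ onto $\mathbb R^L$;*

*(b) there is an orthogonal matrix $O$ such that $(O(x-x_0))^\alpha\in\mathcal V$ for all $\alpha\in\mathcal A$.*

*Then every node other than client $k$ misses every*
$$E>\frac{L(U+\tau D)}{L+Q}. \tag{10}$$

*Proof:* Countably many compact sets exhaust $\mathcal O$, so it suffices to prove (7) for a compact $\mathcal X\subset\mathcal O$ and large $n$. On success, $\xi$ then lies in a fixed compact subset of $\mathcal O$.

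Fix $T$. Take $Q+1$ copies of $(a',\omega)$ under the product measure, with each $a'$ governed by $\nu'$. They give pairs $(\xi_t,\hat z_t)$ for $0\le t\le Q$. Fix a Euclidean norm on $\mathcal V$, and let $\Delta$ be the product of the $L+Q$ largest singular values of the linear map
$$q\mapsto(\nabla q(\xi_0),\dots,\nabla q(\xi_Q)). \tag{11}$$
Let $I$ be the integral of $\Delta$, over $a\sim\nu$ and the copies, on the event that every copy is a success with $a$.

*Upper bound.* Fix the copies. By (8), the image of $q(a)$ under (11) lies in a fixed ball of radius $C\epsilon$. Within the bounded support of $q$, this condition defines a set of volume at most $C\epsilon^{L+Q}/\Delta$. Hence
$$I\le Ce^{n(LU+\gamma)}\epsilon^{L+Q}.$$

*Lower bound.* Fix $a$ with $S(a)>0$, and condition every copy on success. The $\xi_t$ are then IID. By (9), their density is at most $\Gamma=Ce^{n(LD+\gamma)}/S(a)$.

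Fix $\xi_0$. By (a) and compactness, $\mathcal V$ contains $L$ uniformly bounded polynomials whose gradients at $\xi_0$ are the standard basis vectors. Apply (11) to these and to the $Q$ polynomials in (b) for $x_0=\xi_0$. From the output, keep all of $\nabla q(\xi_0)$ and, for each $t\ge1$, coordinate $j_t$ of $O\nabla q(\xi_t)$.

The resulting square matrix is obtained from (11) by multiplying on both sides by bounded matrices. Its determinant is therefore at most $C\Delta$ in absolute value. The polynomials in (b) have zero gradient at $\xi_0$, so the matrix is block triangular. Its determinant is the one in Lemma 5 for the points $O(\xi_t-\xi_0)$.

Choose the $j_t$ by that lemma. Jensen's inequality then shows that the conditional mean of $\Delta$ is at least $c\,\Gamma^{-(1+\gamma)\tau}$. With $\kappa=Q+1+(1+\gamma)\tau$, this gives
$$I\ge c\,e^{-n(1+\gamma)\tau(LD+\gamma)}\int S(a)^\kappa\,\nu(da).$$

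Combining the two bounds,
$$\int S^\kappa d\nu\le C\exp\Big(n\big[LU+\gamma+(1+\gamma)\tau(LD+\gamma)-(L+Q)E\big]\Big).$$
By (10), the bracket is negative for small $\gamma$. This proves (7). ∎

### D. Converse for WLS Regression

*Proof of Theorem 1(ii):* Fix $k$ and write $r=r_k$, $N=N_k$. By A2, almost every choice of $(X_j)_{j\ne k}$ gives $G=\sum_{j\ne k}H_j\succ0$. Fix such a choice, and draw $(y_j)_{j\ne k}$ uniformly from a ball. The vector $b=\sum_{j\ne k}b_j$ is a surjective linear image of these responses, so H1 holds.

Draw $a=(X_k,y_k)$ uniformly from a small ball around a point of full rank. One ordering of the coordinates works on the whole ball, and H2 holds. Write $(2W_k)^{1/2}[X_k\ \ y_k]=[Z_1\ \ Z_2\ \ \tilde y]$, where $Z_1$ has $r$ independent columns. The coefficients in (2) are
$$B=(Z_1^\top Z_1)^{-1},\qquad M^\top=BZ_1^\top Z_2,\qquad c=BZ_1^\top\tilde y .$$
Varying $Z_1$, $Z_2$ and $\tilde y$ in turn shows that $a\mapsto(B,M,c)$ is a submersion. If the ball is small, $q(a)$ therefore has bounded support and a bounded density in $\mathcal V_k$. Countably many of these balls cover almost all datasets. By Fubini's theorem, it suffices to treat each such random problem.

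Take $\mathcal O=\{(u,v):u\ne0\}$. For fixed $a$, the event $u^\star=0$ puts $b$ in a Lipschitz image of a null set, so it has probability zero. Condition (a) holds because
$$\nabla q(x_0)=(Bu_0+M^\top v_0+c,\ Mu_0).$$

For (b), let $O$ act on the $u$-coordinates only and send $u_0$ to the first axis. Put $\tilde x=O(x-x_0)$. Then $\tilde x_2,\dots,\tilde x_r$ are linear forms in $u$ with no constant term. Hence $\mathcal V_k$ contains the $N-L$ monomials
$$\tilde x_i\tilde x_j\quad(1\le i\le j\le r),\qquad\tilde x_i\tilde x_j\quad(2\le i\le r<j\le L). \tag{12}$$
In the definition of load, the monomial $\tilde x_i\tilde x_j$ contributes one unit, which we may split freely between $i$ and $j$. We apply Proposition 1 with the following sets.

- *Any $r$.* The empty set has $(Q,\tau)=(0,0)$.
- *$r=1$.* The set $\{\tilde x_1^2\}$ has $(Q,\tau)=(1,1)$.
- *$r=2$.* Assign $\tilde x_2\tilde x_j$ to $j$ for $j>2$. Omitting $\tilde x_1\tilde x_2$ from (12) gives $(Q,\tau)=(L,1)$. Including it, split evenly, gives $(Q,\tau)=(L+1,3/2)$.
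- *$r\ge3$.* Use all of (12), so that $Q=N-L$. Put
$$\tau=\frac{N-L}{L}=r-1-\frac{r(r-3)}{2L}\in[1,r-1].$$
Each index $j>r$ takes the fraction $\tau/(r-1)$ of each of its $r-1$ monomials. Index $1$ takes $\tilde x_1^2$ and the fraction $(\tau-1)/(r-1)$ of each of its other $r-1$ monomials. These indices all have load $\tau$. The rest is divided symmetrically among $2,\dots,r$. The total is $L\tau$, so these indices have load $\tau$ too.

Substituting these pairs in (10) gives exactly the terms of (3). ∎

### E. Converse for General Objectives

*Proof of Theorem 2(ii):* Choose $k$ with $E_k=E^\star$, and fix $\lambda\in(\mu/K,\Lambda)$. Give every other client the objective $\frac\lambda2\|w\|^2$. From one of these subtract $b^\top w$, with $b$ uniform in a small ball around the origin. Then H1 holds. At least one of the two constraints defining $E_k$ is tight.

*Case 1: $\Phi(E_k,D)=LU$.* Let $m=\lfloor E_k/D\rfloor$, and let $\mathcal V$ be the space of polynomials of degree at most $m+2$ with zero constant term. Let $\chi$ be a smooth compactly supported function equal to one on the open unit ball $\mathcal O$. Put
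$$J_k(w)=\tfrac\lambda2\|w\|^2+\chi(w)\tilde q(w),$$
where $\tilde q$ is uniform in a small ball around the origin of $\mathcal V$. If both balls are small, the problem is $\infty$-smooth, satisfies A1 and H2, and has $w^\star\in\mathcal O$.

Apply Proposition 1 with $O=I$, $\mathcal A=\{\alpha:2\le|\alpha|\le m+1\}$ and $\pi_\alpha=\alpha/|\alpha|$. By symmetry, all coordinates have the same load, and
$$L+Q=\sum_{j=0}^m\binom{L+j}{j+1},\qquad L\tau=\sum_{j=0}^mj\binom{L+j}{j+1}.$$
Thus $(L+Q)E_k-L\tau D=\Phi(E_k,D)=LU$. The right side of (10) equals $E_k$.

*Case 2: $s<\infty$ and $E_k=sD$.* Let $\varphi$ be smooth, supported in $(-1,1)^L$, and equal to $x_1$ near $[-\frac12,\frac12]^L$. Put
$$J_k(w)=\frac\lambda2\|w\|^2+\delta\sum_{l\ge1}l^{-2}2^{-l(s+1)}\sum_{j\in\mathbb Z^L}\theta_{l,j}\,\varphi(2^lw-j),$$
where the $\theta_{l,j}$ are IID and uniform on $[-1,1]$.

Let $m=\lfloor s\rfloor\ge1$. The series converges uniformly together with its derivatives up to order $m+1$. Hence A1 and H2 hold for small $\delta>0$. At distance $t$ from any point, the gradient of level $l$ differs from its Taylor polynomial of degree $m$ by at most
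$$Cl^{-2}t^s\min\{(2^lt)^{m-s},\ (2^lt)^{m+1-s}\}.$$
The minimum is at most one and tends to zero with $t$. Dominated convergence gives (1).

Let $E>sD$, and let $\mathcal X$ be a ball containing every possible $w^\star$. Choose $D'\in(D,E/s)$ and $0<\gamma<L(D'-D)$. Choose an integer $Q$ with $Q(E-sD')>LU+\gamma$, and put $l=\lceil nD'/\ln2\rceil$.

Take $Q$ copies of $(a',\omega)$ as before. Call them *separated* if the points $\xi_t$ are pairwise more than $2^{1-l}$ apart in the maximum norm. For fixed $a$, (9) shows that the tuples that all succeed but are not separated have measure at most $Ce^{n(LD+\gamma)}2^{-lL}$.

Now fix a separated tuple, and let $j_t$ be an integer point nearest to $2^l\xi_t$. The coefficient $\theta_{l,j_t}$ enters $\partial_1J_k(\xi_t)$ with the factor $\delta l^{-2}2^{-ls}$. It does not affect the gradient at the other points. Condition on all remaining coefficients. By (8), the $\mathsf P$-probability that all copies succeed is at most $(Cl^22^{ls}\epsilon)^Q$. Therefore
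$$\int S^Qd\nu\le e^{n(LU+\gamma)}(Cl^22^{ls}\epsilon)^Q+Ce^{n(LD+\gamma)}2^{-lL}.$$
Both terms are exponentially small, which proves (7). ∎

### F. Accuracy at the Clients

*Proof of Corollary 1:* Let $0<E<\min_k\min\{U_k,D_k\}$, and set all refinement rates equal to $E$. Then $F_k=LE$, so (6) holds. Let $\bar x$ be the center of the latest box of client $k$, at stage $i$. The $w$-part of $(\bar x,\Psi_k(\bar x))$ is within $O(\epsilon_i)$ of $w^\star$. The client outputs this vector, and the argument of Section IV-B applies.

For the converse, use the random problems of Section IV-D or those of Case 1 above, for a client $k$ that attains the minimum. Proposition 1 with $\mathcal A=\emptyset$ shows that each client $j\ne k$ misses every $E>U_k$.

The estimate $w_{k,n}$ is a function of $(a,T)$. Since $b=\nabla J_k(w^\star)+Gw^\star$, the event $\|w_{k,n}-w^\star\|\le\epsilon$ confines $b$ to a ball of radius $C\epsilon$ determined by $(a,T)$. By Lemma 4, its probability is at most $Ce^{n(LD_k+\gamma)}\epsilon^L+Ce^{-cn}$. For $E>D_k$ and small $\gamma$, this is summable. ∎

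## V. Numerical Evaluation

The values in this section come from the formulas, not from simulation. An exponent $E$ lowers the squared error by $20E/\ln10$ dB per round.

Consider $K=L=6$ and $\mathcal C=3$, as in the smaller experiments of [4], with an uplink signal-to-noise ratio (SNR) of 20 dB. The table gives the optimal asymptotic rate at the server, in dB per round.

| Downlink SNR | −10 dB | 0 dB | 10 dB | 20 dB or more |
|---|---|---|---|---|
| WLS, $d_k\ge6$ | 2.39 | 3.40 | 6.28 | 10.02 |
| $s=\infty$ | 0.79 | 3.14 | 6.28 | 10.02 |
| $s=2$ | 0.41 | 3.01 | 6.28 | 10.02 |
| $s=1$ | 0.21 | 1.51 | 5.21 | 10.02 |

The structure of the objectives matters only when the downlink is the weaker link. In high dimension, the uplink is a poor substitute for the downlink. For $L=128$ and $d_k=70$, we have $N_k=6615$, so less than 2% of the surplus $U_k-D_k$ contributes to the exponent.

The formulas also give the best IID schedule. By homogeneity, $E_k=p_ke_k$, where $e_k$ is the value at $p_k=1$. Any probabilities with $\sum_kp_k=\mathcal C$ can be realized by scheduling exactly $\mathcal C$ clients per round. Maximizing $\min_kp_ke_k$ gives
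$$\min\Big\{\min_ke_k,\ \ \mathcal C\Big/\sum_ke_k^{-1}\Big\}.$$
When the second term is the smaller, the optimal schedule has $p_k\propto1/e_k$ and so favors the clients with poor links.

## VI. Conclusion and Future Work

We determined the optimal almost-sure convergence exponent of FL over power-limited Gaussian links with random scheduling. The result covers WLS regression with any local sample sizes and strongly convex problems of every order of smoothness. In each case it gives the exact tradeoff between uplink and downlink capacity.

The results are asymptotic in $n$ for fixed $K$ and $L$. The time needed to reach the optimal rate depends on the data and the conditioning, and we have not bounded the computational cost of the nets and codes. The exact exponent of the mean-square error, which is sensitive to rare scheduling and decoding failures, is not determined here. Shared uplinks with over-the-air aggregation are also left for future work.

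## Appendix A: Proof of Lemma 1

Each node keeps a *record* of the symbols it has received. Its record and its data determine the symbols it sends, with the protocol extended arbitrarily to impossible histories. By induction on the steps, records of equal length are all correct exactly when the two ends of every link agree on the symbols exchanged.

Put $m_j=2^jm_0$, where $m_0\ge7$ is large. We construct a routine of level $j$ that lasts $n_j$ rounds and appends $t_j$ steps to every record. When started from correct records, it will fail with probability at most $m_j^{-4}$.

*Level 0.* Set $n_0=\ell\ge m_0^2$ and $t_0=1$. Fix a small $\delta>0$. With probability tending to one as $\ell\to\infty$, client $k$ is scheduled in at least $(p_k-\delta)\ell$ of these rounds.

Use fresh random codebooks of length $L\lfloor(p_k-\delta)\ell\rfloor$. The first fraction $\delta$ of each codeword is zero, and the other entries are IID $\mathcal N(0,P-\delta)$. If some prefix of the chosen codeword has average power above $P$, send zeros instead. By the strong law of large numbers, this has vanishing probability.

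For small $\delta$, all rates are below the corresponding Gaussian mutual informations. By the random coding theorem for the Gaussian channel [19, Ch. 9], the error probability tends to zero for every message. The failure probability is thus at most $m_0^{-4}$ for large $\ell$.

*Checks.* After a call of level $j$, each client sends $O(\ln m_j)$ random parities of the symbols it has exchanged according to its record. The server compares them with its own and sends a common verdict to all clients. Each bit is sent by repeating $\pm\sqrt P$ for $O(\ln m_j)$ rounds.

With suitable constants, all nodes obtain the correct verdict except with probability $m_j^{-7}$. For large $m_0$, a check fits in $m_j$ rounds. Every prefix of every transmission above has average power at most $P$, so the power constraint holds.

*Level $j+1$.* Make $m_j+1$ calls of level $j$, each followed by a check. A node discards the steps of a call if its verdict is negative. At the end, each node truncates or pads the new part of its record to $t_{j+1}=m_jt_j$ steps.

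The routine succeeds if no check errs and at most one call fails. Until a check errs, every call starts from correct records. The failure probability is therefore at most
$$\binom{m_j+1}{2}m_j^{-8}+(m_j+1)m_j^{-7}\le3m_j^{-6}\le m_{j+1}^{-4}.$$
The duration is $n_{j+1}=(m_j+1)(n_j+m_j)$. By induction $n_j\ge m_j^2$, and so
$$\frac{n_{j+1}}{t_{j+1}}\le\Big(1+\frac1{m_j}\Big)^2\frac{n_j}{t_j},\qquad\frac{n_j}{t_j}\le\ell e^{4/m_0}.$$

*The infinite simulation.* Each level begins with a call of the previous level, so the routines define a single infinite procedure. The first $n_{j+2}$ rounds contain at most $3m_j^2$ calls of level $j$. With probability $1-O(m_j^{-2})$, none of these fails and no check following a call of level $j$ or $j+1$ errs. By the Borel–Cantelli lemma, this holds almost surely for all large $j$.

For $n_{j+1}\le n<n_{j+2}$, each node reports the record it held at the end of the latest call of level $j$. For large $j$, this record is correct. By round $n$, a total of $(1-o(1))n/n_j$ such calls have finished, and a fraction at least $m_j/(m_j+1)$ of them has been kept. The record thus has at least $(1-o(1))e^{-4/m_0}n/\ell$ steps. Taking $m_0$ large proves the lemma. ∎

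## Appendix B: Proof of Lemma 4

Define a reference law $\mathsf R$ for $T$ as follows. The seed, the schedule and the noise on the other links have their true laws. The scalar signals received on the two links of client $k$ are independent $\mathcal N(0,P+\sigma^2)$ variables, where $\sigma^2$ is the noise variance of the link concerned.

The client's transmissions are functions of $(a,T)$, and the server's are functions of $(a',T)$. Given $(a,a')$, the density of $T$ with respect to $\mathsf R$ therefore factors as $f(a,T)f'(a',T)$. Here $f$ is the product of the Gaussian likelihood ratios on the uplink, and $f'$ is the corresponding product on the downlink.

Put $\bar f=\int f\,d\mathsf P$ and $\bar f'=\int f'\,d\mathsf P'$. Given $T$, the variables $a$ and $a'$ are independent. Their densities relative to $\mathsf P$ and $\mathsf P'$ are $f/\bar f$ and $f'/\bar f'$.

Suppose that the uplink carries $t$ scalars $\mathsf x_1,\dots,\mathsf x_t$ in the first $n$ rounds, with noise $\eta_1,\dots,\eta_t$. Then
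$$\ln f=\frac t2\ln\Big(1+\frac P{\sigma^2}\Big)+\frac{\sum_i\big(\mathsf x_i^2+2\mathsf x_i\eta_i-P\eta_i^2/\sigma^2\big)}{2(P+\sigma^2)}.$$
The power constraint gives $\sum_i\mathsf x_i^2\le Pt\le PLn$. For each $\delta>0$, each of the inequalities
$$t\le Ln(p_k+\delta),\qquad\sum_i\eta_i^2/\sigma^2\ge t-\delta n,\qquad\sum_i\mathsf x_i\eta_i\le\delta n$$
fails with exponentially small probability. The first two are Chernoff bounds. The third follows from the martingale $\exp(\theta\sum_i\mathsf x_i\eta_i-\frac12\theta^2\sigma^2\sum_i\mathsf x_i^2)$ with small $\theta>0$. Hence $f\le e^{n(LU+\gamma/2)}$ except with probability $Ce^{-cn}$.

The true law of $T$ is $\bar f\bar f'\,\mathsf R$. The measure $\bar f'\,\mathsf R$ is also a probability law: it is the law of $T$ when only the uplink outputs of client $k$ are replaced by reference noise. Thus
$$\mathbb E[1/\bar f]=\int\bar f'\,d\mathsf R=1 .$$
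By Markov's inequality, $\bar f\ge e^{-n\gamma/2}$ except with probability $e^{-n\gamma/2}$.

It follows that $f/\bar f\le e^{n(LU+\gamma)}$ except with probability $Ce^{-cn}$. The same argument gives $f'/\bar f'\le e^{n(LD+\gamma)}$, with a similar exception. Let $\nu$ and $\nu'$ be the two conditional laws given $T$, restricted to the sets where these bounds hold. They have the stated properties. ∎

## Appendix C: Proof of Lemma 5

Let $Y=(Y_1,\dots,Y_L)$ have the common law of the points, and let $\mathsf h$ denote differential entropy. Define
$$\delta_j=\ln(2R)-\mathsf h(Y_j\mid Y_1,\dots,Y_{j-1})\ge0 .$$
Since $\mathsf h(Y)\ge-\ln\Gamma$, the chain rule gives
$$\sum_j\delta_j\le\ln\Gamma+L\ln(2R). \tag{13}$$

*One linear factor.* Let $V\in[-R,R]$ have finite entropy, and let $z\in\mathbb C$. The integral of $|v-z|^{-1/(1+\gamma)}$ over $[-R,R]$ is bounded uniformly in $z$. Gibbs' inequality, applied to the density proportional to this function, gives
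$$\mathbb E\ln|V-z|\ge(1+\gamma)\mathsf h(V)-C. \tag{14}$$

*One polynomial.* Order monomials lexicographically, comparing first the exponent of $x_L$, then that of $x_{L-1}$, and so on. Suppose that a polynomial $p$ has leading monomial $x^\alpha$, with a coefficient of modulus at least one. We claim that
$$\mathbb E\ln|p(Y)|\ge-(1+\gamma)\langle\alpha,\delta\rangle-C|\alpha|, \tag{15}$$
whatever its other coefficients are.

Regard $p$ as a polynomial in $x_L$. Its leading coefficient $p_1(x_1,\dots,x_{L-1})$ is almost surely nonzero at $Y$, and then
$$p=p_1\prod_{i=1}^{\alpha_L}(x_L-z_i).$$
The roots $z_i$ depend only on the first $L-1$ coordinates. Apply (14) to each factor, conditionally on these coordinates. Then repeat the argument for $p_1$, whose leading exponent is $(\alpha_1,\dots,\alpha_{L-1})$. This proves (15).

*The determinant.* Number $\mathcal A$ so that $\alpha^1<\dots<\alpha^Q$. Choose $j_t$ to maximize $\delta_j$ over the indices with $\alpha^t_j>0$. Let $\Delta_t$ be the leading principal minor of order $t$ of the matrix in the lemma, with $\Delta_0=1$.

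Suppose that $\Delta_{t-1}\ne0$ almost surely. Expansion along row $t$ gives
$$\frac{\Delta_t}{\Delta_{t-1}}=\partial_{j_t}\Big(x^{\alpha^t}+\sum_{t'<t}c_{t'}x^{\alpha^{t'}}\Big)(\xi_t),$$
where the $c_{t'}$ depend only on $\xi_1,\dots,\xi_{t-1}$. Let $\mathbf e_j$ denote the $j$th unit vector. The differentiated polynomial has leading exponent $\alpha^t-\mathbf e_{j_t}$ and leading coefficient $\alpha^t_{j_t}\ge1$. By the choice of $j_t$,
$$\langle\alpha^t-\mathbf e_{j_t},\delta\rangle\le\langle\alpha^t-\pi_{\alpha^t},\delta\rangle .$$
Apply (15) conditionally on the earlier points. It shows that $\Delta_t\ne0$ almost surely and that
$$\mathbb E\ln|\Delta_t|\ge\mathbb E\ln|\Delta_{t-1}|-(1+\gamma)\langle\alpha^t-\pi_{\alpha^t},\delta\rangle-C .$$
Sum over $t$. Since every $\delta_j$ is nonnegative, the load condition bounds the sum of the inner products by $\tau\sum_j\delta_j$. Inequality (13) completes the proof. ∎
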